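# The Communication Complexity of Consensus Control for Disturbance-Free Linear Multi-Agent Systems under LQ Performance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much communication is needed to keep the LQ cost of a consensus network within a factor $\rho\ge1$ of the cost of a diffusive controller that communicates at every step. We consider identical discrete-time linear agents without disturbances, exact messages, and the undirected graphs whose nonzero Laplacian eigenvalues lie in an interval on which this baseline is stabilizing. We count the steps before time $T$ at which some agent transmits, in the worst case over graphs and initial states, and minimize over all deterministic distributed mechanisms, including event-triggered ones. The minimum is bounded for stable agents. For all other agents, we find its exact leading term if the interval is bounded away from zero, and otherwise show that it is $\Theta(T^\gamma)$ for a computable rational $\gamma<1$. With a single input, $\gamma=1/2$ for oscillators and $\gamma=3/4$ for double integrators. A time-triggered mechanism with a redesigned predictor attains these bounds even for $\rho=1$. In the polynomial regime, if the graph is known and messages may be long, $\Theta(\log\log N)$ transmissions by the busiest agent are necessary and sufficient on a cycle of $N$ agents.

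## I. Introduction

Event-triggered consensus control is meant to save communication without giving up much performance. Guarantees that quantify this trade-off are scarce, as the survey [2] points out. Comparisons with periodic control are available for noisy integrators [3], [4], and the number of updates has been minimized for integrators with bounded inputs and a deadline [5].

For general linear agents, Nishida and Okano [1] required the LQ cost to be at most $\rho$ times the cost under all-time communication, for every initial state. They gave a local triggering rule that meets this requirement for each $\rho>1$. Their certificate cannot reach the endpoint $\rho=1$ of their problem, and it does not bound the number of transmissions. Thus two questions remain: how much communication does the constraint require, and must performance be sacrificed in order to save any?

In this paper, we answer both questions for the disturbance-free model of [1], with the messages and the predictor treated as design variables. The only assumption on the agents and the gain is that the baseline is stabilizing on the spectral interval that defines the class of graphs. Theorem 1 constructs a graph-independent time-triggered mechanism with no loss of LQ performance. Theorem 2 shows that its number of communication instants has the optimal worst-case order among all deterministic distributed mechanisms, for every $\rho\ge1$. Under a spectral gap, and for agents that are not asymptotically stable, its leading constant is also optimal. Theorem 3 treats the transmissions of individual agents when the graph is known and message length is unrestricted.

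Several of our tools are classical. Polynomial filters accelerate static averaging [6], [7], round lower bounds of the same type are known in distributed optimization [8], and averaging on a known graph can be completed in finite time [9]. The obstruction caused by unstable agents is studied in [10]. We also use local tracking of synchronized references [11], indistinguishability arguments [12], sparse covers [13], and policy improvement [14]. These works do not impose an LQ comparison with a given controller uniformly over graphs. That comparison produces the exponent $\gamma$, and for $\rho=1$ it allows no approximation error where the baseline is already optimal. We resolve this difficulty by showing that a diffusive law can be optimal for all Laplacian eigenvalues only on modes that need finitely many exchanges.

Section II states the problem, and Section III extracts $\gamma$ from the baseline cost. Section IV constructs the mechanism. Sections V and VI treat the two measures of communication. Section VII gives examples, and Section VIII concludes.

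*Notation:* The Euclidean norm is $|\cdot|$. The positive constants $c$ and $C$ may change between occurrences and never depend on the graph, the initial state, the time, or the eigenvalue $\lambda$. We write $f\asymp f'$ if $cf'\le f\le Cf'$, using the semidefinite order for matrices. A polynomial matrix is unimodular if its inverse is polynomial.

## II. Problem Formulation

Consider $N$ agents
$$x_i[k+1]=Ax_i[k]+Bu_i[k],\qquad x_i[k]\in\mathbb R^n,\quad u_i[k]\in\mathbb R^m,\tag{1}$$
on a connected undirected graph $\mathcal G$ with positive edge weights $a_{ij}$ and Laplacian $L$. For $Q,R\succ0$, the cost is
$$J(x[0])=\sum_{k\ge0}x^\top[k](L\otimes Q)x[k]+u^\top[k](I_N\otimes R)u[k].\tag{2}$$
The control law of [1] is
$$u_i[k]=-K\sum_j a_{ij}\big(\hat x_i[k]-\hat x_j[k]\big),\tag{3}$$
where $\hat x_j$ is computed from the messages of agent $j$, and the coupling gain is absorbed into $K$. The baseline is (3) with $\hat x=x$. Its cost is $J_{\rm all}$.

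Fix $0\le\underline\lambda<1$ and let $\Lambda=[\underline\lambda,1]\setminus\{0\}$. A graph is *admissible* if its nonzero Laplacian eigenvalues lie in $\Lambda$. The upper endpoint $1$ is a normalization.

**Assumption 1.** The matrix $A_\lambda=A-\lambda BK$ is Schur stable for every $\lambda\in\Lambda$.

A *mechanism* is a collection of deterministic rules of the following form. Each time step contains two successive exchanges. In each exchange, every agent either broadcasts an arbitrary message to its neighbors or stays silent. The agents then choose their inputs, which need not have the form (3). An agent's decisions may depend on the time, the graph, its index, its own states so far, and all it has received, including which neighbors were silent.

A mechanism is *$\rho$-feasible* if
$$J(x[0])\le\rho J_{\rm all}(x[0])\qquad\text{for all }x[0]\in\mathbb R^{Nn}.\tag{4}$$
This implies consensus, because the cost is finite. A *communication instant* is a time step in which at least one agent broadcasts. Our objective is to determine
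$$M_\rho(T)=\sup_{\mathcal G\text{ admissible}}\ \min_{\rho\text{-feasible mechanisms}}\ \max_{x[0]}\ \#\{\text{communication instants }k<T\}.$$

**Remark 1.** The scheme in [1] is a mechanism in this sense. It also uses two exchanges, since its predictor needs both the sender's state and the input that the sender computes from simultaneously received states.

**Remark 2.** If all agents start at the same state $\xi$, then $J_{\rm all}=0$, so (4) forces $u=0$ and $x_i[k]=A^k\xi$. We call this the *consensus run* from $\xi$. In particular, (4) excludes controllers that simply steer each agent to the origin.

Let $\alpha$ be the spectral radius of $A$, and let $\bar r$ be the largest size of a Jordan block with eigenvalue of modulus $\alpha$. For $\underline\lambda>0$, put
$$g=\ln\frac{1+\sqrt{\underline\lambda}}{1-\sqrt{\underline\lambda}}.$$
For $\underline\lambda=0$, Assumption 1 implies $\alpha\le1$.

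## III. LQ Cost under All-Time Communication

Diagonalizing $L$ splits $J_{\rm all}$ into terms $x^\top P(\lambda)x$, one for each nonzero eigenvalue, where
$$P(\lambda)=A_\lambda^\top P(\lambda)A_\lambda+\lambda Q+\lambda^2K^\top RK.\tag{5}$$
The polynomial $\pi(\lambda)=\det(I-A_\lambda\otimes A_\lambda)$ has no zero in $\Lambda$, and $\pi P$ is a polynomial matrix. Fix an integer $b\ge1$ such that $\|P(\lambda)\|\le C\lambda^{-b}$ on $\Lambda$.

In the rest of this section, let $\underline\lambda=0$ and $\alpha=1$. Let $\mathcal X_c$ be the real invariant subspace of $A$ belonging to the eigenvalues on the unit circle. Put $r(\xi)=0$ if $A^k\xi\to0$. Otherwise, define the integer $r(\xi)\ge1$ by $|A^k\xi|\asymp(k+1)^{r(\xi)-1}$. For a nonzero real polynomial vector $v$, define the integer $a(v)$ by
$$v(\lambda)^\top P(\lambda)v(\lambda)\asymp\lambda^{-a(v)}\qquad(\lambda\downarrow0).$$

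**Lemma 1.** If $r(v(0))\ge1$, then $a(v)\ge r(v(0))-1$. Moreover, $x^\top P(\lambda)x\ge c|x|^2$ for $x\in\mathcal X_c$ and small $\lambda>0$.

*Proof.* Let $\omega$ be an eigenvalue of $A$ with $|\omega|=1$. Let $Y_\lambda$ represent $\bar\omega A_\lambda$, in a basis analytic near $\lambda=0$, on the spectral subspace of the eigenvalues near $\omega$. For small $\lambda>0$, its eigenvalues $z_i$ lie in the unit disc, and
$$\sum_i\big(|z_i-1|^2+1-|z_i|^2\big)=2\operatorname{Re}\operatorname{tr}(I-Y_\lambda)=O(\lambda).$$

The matrix $Y_\lambda$ is a contraction in the Hilbert norm $|y|_*^2=\sum_k|Y_\lambda^ky|^2$. Triangularize it in an orthonormal basis for this norm. The squared moduli of the off-diagonal entries in column $i$ sum to at most $1-|z_i|^2$. Hence $\|Y_\lambda-I\|_*^2\le C\lambda$. The smallest singular value of a contraction is at least the modulus of its determinant, so
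$$|y|^2=|y|_*^2-|Y_\lambda y|_*^2\le(1-|\det Y_\lambda|^2)|y|_*^2\le C\lambda|y|_*^2.$$

If $y$ is the coordinate vector of the spectral component of $x$, we obtain
$$x^\top P(\lambda)x\ge c\lambda|y|_*^2\ge c\lambda^{-j}|(Y_\lambda-I)^jy|^2,\qquad0\le j<n.$$
For $x=v(\lambda)$ and $j=r(v(0))-1$, the vector $(Y_\lambda-I)^jy$ has a nonzero limit for some $\omega$. This proves the first claim. Taking $j=0$ for every $\omega$ proves the second. ∎

We can therefore define
$$\gamma=\max_{v:\ r(v(0))\ge1}\ \frac{2r(v(0))-1}{2a(v)+2},\qquad\text{and}\qquad0<\gamma\le1-\frac1{2\bar r}.\tag{6}$$
The next lemma reduces (6) to a finite computation.

**Lemma 2.** There is a unimodular matrix $V=[v_1\ \cdots\ v_n]$ such that $V^\top PV\asymp\operatorname{diag}(\lambda^{-a(v_i)})$ on $(0,1]$. The maximum in (6) is attained at one of its columns.

*Proof.* Apply symmetric Gaussian elimination to $P$, always pivoting on a diagonal entry of largest order of magnitude as $\lambda\downarrow0$. Since $|P_{ij}|^2\le P_{ii}P_{jj}$, and likewise for the Schur complements, all multipliers are bounded near zero. They are rational, and hence analytic there. This gives a matrix $\tilde V$, unit triangular after a permutation, such that $D=\tilde V^\top P\tilde V$ is diagonal.

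Replace the entries of $\tilde V$ by Taylor polynomials of high degree. The resulting matrix $V$ is unimodular, and $D^{1/2}\tilde V^{-1}VD^{-1/2}\to I$. This proves the estimate near zero. Compactness gives it elsewhere.

Finally, write $v=\sum_ic_i(\lambda)v_i$ with polynomials $c_i$. Some index with $c_i(0)\ne0$ has $r(v_i(0))\ge r(v(0))$, and the estimate gives $a(v)\ge a(v_i)$ for that index. ∎

## IV. Consensus without Loss of LQ Performance

In this section, we construct a $1$-feasible mechanism. Define
$$d(k)=\begin{cases}0,&\alpha<1,\\ g^{-1}\ln\!\big(\alpha^k(k+3)^{\bar r-1/2}\ln(k+3)\big),&\alpha\ge1,\ \underline\lambda>0,\\ C_0k^\gamma,&\alpha=1,\ \underline\lambda=0,\end{cases}\tag{7}$$
where $C_0$ is fixed in Lemma 3. We restrict the inputs to the range of $K$. This changes neither $A_\lambda$ nor $P$, so we may assume that $K$ has full row rank.

A *trajectory* is a sequence $\tau=(x[k],u[k])_{k\ge0}$ that obeys the dynamics of one agent. Put
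$$\|\tau\|_\lambda^2=\sum_k\lambda x^\top[k]Qx[k]+u^\top[k]Ru[k],$$
with associated bilinear form $\langle\cdot,\cdot\rangle_\lambda$. Let $\mathcal H$ be the Hilbert space of square-summable trajectories, with the norm given by $\lambda=1$. Let $\mathcal H_0$ be its closed subspace with $x[0]=0$. The baseline trajectory from $x$ is denoted by $\mathcal B_\lambda x$, so that $\|\mathcal B_\lambda x\|_\lambda^2=x^\top P(\lambda)x$.

A *plan* is a family of linear maps $\mathcal U_\lambda$ with three properties:

1. The sequence $\mathcal U_\lambda x$ is a trajectory starting at $x$.
2. Its entries at time $k$ are polynomials in $\lambda$ of degree at most $d(k)+C$.
3. Its input vanishes for $\lambda=0$.

The degree will be the number of exchanges needed to implement the plan.

We use three standard facts about polynomials of degree $D$. For $\underline\lambda>0$, the Chebyshev polynomial of $\Lambda$, normalized to equal $1$ at zero, has modulus at most $2e^{-gD}$ on $\Lambda$. Conversely, a polynomial bounded by $1$ on this interval has modulus at most $e^{gD}$ at zero. Finally, a polynomial bounded by $1$ on $[0,1]$ is bounded by $C^D$ on the complex unit disc.

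The following three lemmas give plans of successively smaller excess cost.

**Lemma 3.** There is a plan $\mathcal F$ whose cost is bounded on compact subsets of $\Lambda$. If $\alpha=1$ and $\underline\lambda=0$, it can be chosen so that its entries on $[0,1]$ grow at most polynomially in $k$, and
$$\|\mathcal F_\lambda x\|_\lambda\le\tfrac12\|\mathcal B_\lambda x\|_\lambda\qquad\text{for }x\in\mathcal X_c\text{ and small }\lambda>0.\tag{8}$$

*Proof.* If $\alpha<1$, use zero input. Otherwise, let $q_k$ be scalar polynomials with $q_0=1$ and $q_k(0)=1$. Given $x$ and $\xi$, put $e[0]=x-\xi$ and
$$e[k+1]=A_1e[k]+(q_k-q_{k+1})A^{k+1}\xi,\qquad x[k]=q_kA^k\xi+e[k],\qquad u[k]=-Ke[k].$$
This is a trajectory from $x$, with zero input when $\lambda=0$ and $x=\xi$. Since $A_1$ is Schur stable, its cost is at most
$$C|x-\xi|^2+C\sum_k|A^k\xi|^2\big(\lambda q_k^2+(q_k-q_{k+1})^2\big).\tag{9}$$

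If $\underline\lambda>0$, take $\xi=x$, and for $k\ge1$ let $q_k$ be the normalized Chebyshev polynomial of degree $\lceil d(k)\rceil$. The terms of (9) are then $O(1/(k\ln^2k))|x|^2$, which is summable.

Let $\underline\lambda=0$. Fix an integer $p>n/(2\gamma)$ and define powers of the Fejér kernel by
$$\varphi_D(\sin^2t)=\Big(\frac{\sin Dt}{D\sin t}\Big)^{2p}.$$
The polynomial $\varphi_D$ has degree $p(D-1)$. On $[0,1]$ it satisfies $0\le\varphi_D\le\min\{1,(D^2\lambda)^{-p}\}$ and $1-\varphi_D\le pD^2\lambda$.

For a parameter $\kappa\ge1$, set $q_k=\varphi_{\lceil\kappa k^\gamma\rceil}$ at $k=1,2,4,\dots$, and interpolate linearly in $k$. Then $\deg q_k\le C_0k^\gamma$ with $C_0=3p\kappa$. For $k\ge1$ and $y_k=\lambda\kappa^2k^{2\gamma}$, we have
$$0\le q_k\le C\min\{1,y_k^{-p}\},\qquad|q_k-q_{k+1}|\le Ck^{-1}\min\{y_k,y_k^{-p}\}.$$
Throughout this proof, $C$ is independent of $\kappa$. Apply the construction to $x=v_i(\lambda)$ and $\xi=v_i(0)$ for each column in Lemma 2, and extend it linearly. Since $V^{-1}$ is polynomial, this defines a plan. Its entries grow at most polynomially, and (9) is bounded for $\lambda$ bounded away from zero.

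Write $r=r(v_i(0))$, $a=a(v_i)$, and $k_\lambda=(\lambda\kappa^2)^{-1/(2\gamma)}$. Let $\lambda\downarrow0$ with $\kappa$ fixed. If $r=0$, then (9) tends to zero. If $r\ge1$, then (6) gives $(2r-1)/(2\gamma)\le a+1$, and hence
$$\lambda\sum_k|A^k\xi|^2q_k^2\le C\lambda k_\lambda^{2r-1}\le C\kappa^{-2}\lambda^{-a}.$$
For $r=1$, the remaining sum in (9) tends to zero by dominated convergence. For $r\ge2$, it is $O(k_\lambda^{2r-3})$. This is $o(\lambda k_\lambda^{2r-1})$, because $\gamma<1$.

Lemma 2 now yields $\|\mathcal F_\lambda x\|_\lambda^2\le C\kappa^{-2}x^\top Px+o(1)|x|^2$. For large $\kappa$, (8) follows from the second claim of Lemma 1. ∎

**Lemma 4.** For every integer $s\ge1$, there is a plan $\mathcal U$ such that
$$\|\mathcal U_\lambda x\|_\lambda^2\le x^\top P(\lambda)x+C\lambda^s|x|^2,\qquad\lambda\in\Lambda.$$

*Proof.* For $\underline\lambda>0$, Lemma 3 suffices. Let $\underline\lambda=0$, with $\mathcal X_c=\{0\}$ if $\alpha<1$. Let $\Pi_\lambda$ be the spectral projector of $A_\lambda$ for the eigenvalues that start strictly inside the unit circle. There are $\eta\in(0,1)$ and a complex disc around zero on which $\Pi_\lambda$ is analytic and
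$$\|A_\lambda^k\Pi_\lambda\|\le C\eta^{2k},\qquad\|A_\lambda^k\|\le C\eta^{-k}.\tag{10}$$

We first modify $\mathcal F$ on $\mathcal X_c$ so that
$$\big\langle(\mathcal B_\lambda-\mathcal F'_\lambda)\xi,\ \mathcal B_\lambda\Pi_\lambda x\big\rangle_\lambda=O(\lambda^s)|\xi||x|,\qquad\xi\in\mathcal X_c.\tag{11}$$
Fix $\xi$ in a basis of $\mathcal X_c$. Along $(\mathcal B_\lambda-\mathcal F_\lambda)\xi$, put $w_k(\lambda)=u[k]+Kx[k]$. These polynomials vanish at zero. The trajectory equals $\sum_k\mathcal I_kw_k$, where $\mathcal I_kw\in\mathcal H_0$ is the response of the stable loop $u=-Kx$ to an input impulse $w$ at time $k$. Define $\theta_k$ by
$$\theta_k(\lambda)^\top x=\langle\mathcal I_kw_k,\mathcal B_\lambda\Pi_\lambda x\rangle_\lambda.$$

The entries of $\mathcal F_\lambda$ have degree $o(k)$ and grow polynomially on $[0,1]$, so they are $e^{o(k)}$ on the disc. Thus (10) gives $|\theta_k|\le C\eta^k$, and $\sum_k\theta_k$ converges uniformly there. The Taylor polynomials of degree $s$ of the $\theta_k$ span a finite-dimensional, and hence closed, space. Consequently, there are real numbers $c_k$, only finitely many nonzero, such that $\sum_k\theta_k-\sum_kc_k\theta_k=O(\lambda^s)$. Set
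$$\mathcal F'_\lambda\xi=\mathcal F_\lambda\xi+\sum_kc_k\mathcal I_kw_k(\lambda).$$
Then (11) holds. The correction has bounded degree and norm $O(\lambda)$. By (8) and Lemma 1, $\|\mathcal F'_\lambda\xi\|_\lambda\le\|\mathcal B_\lambda\xi\|_\lambda$ on $\mathcal X_c$ for small $\lambda$.

For small $\lambda$, every $x$ has a unique decomposition $x=x_s+x_c$ with $x_s\in\operatorname{range}\Pi_\lambda$ and $x_c\in\mathcal X_c$. Expanding squares and using (11), we obtain
$$\|\mathcal B_\lambda x_s+\mathcal F'_\lambda x_c\|_\lambda^2\le\|\mathcal B_\lambda x\|_\lambda^2+C\lambda^s|x|^2.$$

The maps $x\mapsto x_c\in\mathcal X_c$ and $x\mapsto\mathcal B_\lambda x_s\in\mathcal H$ are analytic in $\lambda$ near zero. Replace both by Taylor polynomials of the same degree. The initial state is still exactly $x$, so the result is a plan. All norms involved are $O(\lambda^{-b})$, so a sufficiently high degree changes the cost by $O(\lambda^s)|x|^2$. Away from zero, the cost is bounded by Lemma 3. ∎

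**Lemma 5.** For every nonzero real polynomial $h$, there is a plan $\mathcal U'$ such that
$$\|\mathcal U'_\lambda x\|_\lambda^2\le x^\top P(\lambda)x+h(\lambda)^2|x|^2,\qquad\lambda\in\Lambda.$$

*Proof.* Write $h=\lambda^jh_1$ with $h_1(0)\ne0$, and take $\mathcal U$ from Lemma 4 with $s=2j+1$. Put
$$\psi=(1-\lambda)^p\,h_1^2/h_1(0)^2,\qquad\phi=1-(1-\psi)^{2b+2j+1}.$$
For a large integer $p$, we have $0\le\psi,\phi\le1$ and $\phi\lambda^{2j+1}\le Ch^2/p$ on $[0,1]$, with $C$ independent of $p$. By convexity, for $p$ large enough,
$$\|\phi\,\mathcal U_\lambda x+(1-\phi)\mathcal B_\lambda x\|_\lambda^2\le x^\top Px+\tfrac12h^2|x|^2.\tag{12}$$

Let $f=(1-\phi)(\mathcal B_\lambda-\mathcal B_1)$ and $H=\lambda^bh^2$. The function $f$ takes values in the linear maps from $\mathbb R^n$ to $\mathcal H_0$, and it is analytic at every point of $\Lambda$. If $\underline\lambda=0$, then $f=O(\lambda^{b+2j+1})=o(H)$ at zero.

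By Hermite interpolation, choose a polynomial $\mathcal Y^0$ with values in the same space that matches $f$ at the zeros of $H$ in $\Lambda$, with multiplicities, and vanishes at zero to at least the order of $H$. Then $(f-\mathcal Y^0)/H$ extends continuously to the closure of $\Lambda$. By the Weierstrass theorem for Banach-valued functions, it is uniformly within any $\varepsilon>0$ of a polynomial $\mathcal Y^1$. Set
$$\mathcal U'=\phi\,\mathcal U+(1-\phi)\mathcal B_1+\mathcal Y^0+H\mathcal Y^1.$$
This is a plan. Its trajectory differs from the one in (12) by at most $\varepsilon H|x|$, and the latter has norm at most $C\lambda^{-b}|x|$. The costs therefore differ by at most $C\varepsilon h^2|x|^2$. Choose $\varepsilon$ small. ∎

We will pay for the remaining excess by improving the baseline during a few initial steps. Define $\Gamma(\lambda)=B^\top PA_\lambda-\lambda RK$. For $\tau\in\mathcal H$ and $w[k]=u[k]+\lambda Kx[k]$, telescoping with (5) gives
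$$\|\tau\|_\lambda^2-x^\top[0]Px[0]=\sum_k\Big(2w^\top[k]\Gamma x[k]+w^\top[k](R+B^\top PB)w[k]\Big).\tag{13}$$

No improvement is possible from states that are unobservable for $(\Gamma,A_\lambda)$. Let $\mathcal O(\lambda)$ be the observability matrix of the polynomial pair $(\pi\Gamma,A_\lambda)$. By the Smith normal form, there is a unimodular matrix $[E_1\ E_2]$ such that $\mathcal OE_1=0$ and $\mathcal OE_2$ has full column rank for all but finitely many $\lambda$. Either block may be empty. The next lemma shows that the baseline can be reproduced exactly on the range of $E_1$.

**Lemma 6.** The degrees of the polynomial matrices $A_\lambda^kE_1(\lambda)$ are bounded in $k$.

*Proof.* The kernel of $\mathcal O$ over the rational functions is invariant under $A_\lambda$. By unimodularity, $A_\lambda E_1=E_1Z$ for a polynomial matrix $Z(\lambda)$. Let $\Omega$ be the complex plane with $(-\infty,0]$ and the zeros of $\pi$ removed.

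Suppose that $Z(\lambda)$ has an eigenvalue $z$ with $|z|=1$ at some $\lambda\in\Omega$. Then there is $x\ne0$ with $A_\lambda x=zx$ and $\Gamma x=0$. Put $u=-\lambda Kx$. As an identity of rational functions, (5) reads $P=A^\top PA_\lambda+\lambda Q-\lambda K^\top\Gamma$. Hence
$$Px=zA^\top Px+\lambda Qx,\qquad0=zB^\top Px+Ru.$$
Multiply these equations by $x^*$ and $u^*$, respectively, and add them. Since $Ax+Bu=zx$, the terms containing $P$ cancel, leaving $\lambda x^*Qx+u^*Ru=0$. This forces $\lambda\le0$, a contradiction.

The set $\Omega$ is connected and $Z(1)$ is Schur stable. Thus $Z$ is Schur stable throughout $\Omega$. The coefficients of its characteristic polynomial are polynomials in $\lambda$ that are bounded on a dense subset of $\mathbb C$, so they are constant. By the Cayley–Hamilton theorem, every $Z^k$ is a combination of $I,Z,\dots,Z^{n-1}$ with coefficients independent of $\lambda$. ∎

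We are now ready to construct the mechanism.

**Theorem 1.** Under Assumption 1, there is a time-triggered mechanism of the form (3) that achieves consensus and
$$J(x[0])\le J_{\rm all}(x[0])$$
on every admissible graph and for every initial state. It has at most $d(T)/2+C$ communication instants before time $T$, for every $T$. Each message is a vector in $\mathbb R^n$, and an agent needs to know only its own edge weights.

*Proof.* *Step 1: a plan with no excess cost.* Let $\sigma=\varepsilon\lambda\pi^2$, with $\varepsilon>0$ so small that $\sigma\|R+B^\top PB\|\le1$ on $\Lambda$. From the state $E_2y$, apply the polynomial feedback $u=-(\lambda K+\sigma\Gamma)x$ for $n$ steps. If the baseline were followed afterward, (13) shows that the saving would be at least
$$\sigma\sum_{k<n}|\Gamma x[k]|^2=:y^\top W(\lambda)y.$$

The matrix $W$ is polynomial and positive semidefinite on $\Lambda$. If the sum vanishes, the trajectory coincides with the baseline and $\mathcal OE_2y=0$. Thus $\det W\not\equiv0$. Since $W$ is bounded, $W\succeq c(\det W)I$ on $\Lambda$.

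From time $n$ on, follow instead the plan of Lemma 5 with $h=\varepsilon'\det W$. Since $|x[n]|\le C|y|$, its excess cost is at most the saving when $\varepsilon'$ is small.

For a general initial state $E_1y_1+E_2y$, add $\mathcal B_\lambda E_1y_1$ to this trajectory. The addition changes neither $w[k]$ nor $\Gamma x[k]$, so the excess cost (13) remains nonpositive. By Lemma 6, the result is a plan.

*Step 2: causality.* We have $d(k+1)-d(k)\le2$ for large $k$. This is clear if $\alpha\le1$. If $\alpha>1$, the entries of $A_\lambda^k$ have degree at most $k$ and are uniformly bounded on $\Lambda$. Hence $\|A^k\|\le Ce^{gk}$ and $\ln\alpha\le g$, which gives the claim.

Precede the plan by $D$ steps of the baseline. The excess cost is still nonpositive. The input is $U_k(\lambda)x$, where $\deg U_k\le k+1$ for $k<D$ and $\deg U_k\le D+d(k-D)+C$ afterward. Since $d(k)\le2k+C$, a large $D$ gives
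$$\deg U_k\le\min\{2k+2,\ d(k)+C_1\}\tag{14}$$
for some constant $C_1$.

Communicate at time $k$ exactly when fewer than $d(k)+C_1$ exchanges have been used so far. Increase $C_1$ so that the increments of $d$ are at most $2$ from the first silent step on. By induction, the number of exchanges used through time $k$ lies between the right-hand side of (14) and $d(k)+C_1+2$.

*Step 3: implementation.* In exchange number $l=0,1,\dots$, agent $i$ broadcasts $z_i^l$, where
$$z_i^0=x_i[0],\qquad z_i^{l+1}=\sum_ja_{ij}(z_i^l-z_j^l).$$
Thus $z^l=(L^l\otimes I)x[0]$. Since $U_k(0)=0$ and $K$ has a right inverse, we can write $U_k(\lambda)=-\lambda K\sum_{l<\deg U_k}\lambda^lG_{k,l}$. Use (3) with the predictor
$$\hat x_j[k]=\sum_{l<\deg U_k}G_{k,l}z_j^l.$$
All these vectors have been broadcast by time $k$. Each nonzero Laplacian mode follows the trajectory constructed above, and the zero mode has zero input. Summing the modal costs proves the theorem. ∎

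**Remark 3.** The messages depend only on $x[0]$. If square-summable disturbances are added to (1), each agent can apply the additional feedback $-K$ to its deviation from its nominal trajectory. Since $A_1$ is Schur stable and $L\preceq I$, the square root of the cost then grows by at most $C$ times the $\ell^2$ norm of the disturbance. We make no comparison with the disturbed baseline.

## V. Minimum Number of Communication Instants

In this section, we show that neither event-triggering nor a larger $\rho$ improves the worst-case order in Theorem 1.

Compare two runs of one mechanism. Call an agent *affected* once its initial state or the data it has received differ between the runs. Unaffected agents act identically in both. The affected set grows by at most one hop per exchange. Moreover, an agent joins it only if a neighbor broadcasts in that exchange in at least one of the runs. This accounts for information carried by silence.

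We also need two facts about the cycle with edge weights $1/4$, whose Laplacian eigenvalue at frequency $t$ is $\lambda=\sin^2(t/2)$.

- **(C1)** If two agents at distance at most $\ell$ have states differing by $z$, the stage cost is at least $c|z|^2/\ell$. This follows from the Cauchy–Schwarz inequality.
- **(C2)** Let $\Delta_\ell$ be the identity minus the shift by $\ell$ agents. If $f$ is supported on an arc of $\ell$ agents and $N\ge(j+1)\ell$, then $\Delta_\ell^jf$ agrees with $f$ on that arc and is supported on $j+1$ consecutive such arcs. The operator $\Delta_\ell^j$ multiplies the squared modulus of each Fourier coefficient by at most $(4\ell^2\lambda)^j$.

**Theorem 2.** Suppose that Assumption 1 holds, and fix $\rho\ge1$. As $T\to\infty$:

(a) If $\alpha<1$, then $M_\rho(T)=O(1)$.

(b) If $\alpha\ge1$ and $\underline\lambda>0$, then
$$M_\rho(T)=(1+o(1))\,\frac{T\ln\alpha+(\bar r-\frac12)\ln T}{2g}.$$

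(c) If $\alpha=1$ and $\underline\lambda=0$, then $M_\rho(T)=\Theta(T^\gamma)$, with $\gamma$ given by (6).

These cases are exhaustive.

*Proof.* Theorem 1 gives all upper bounds. Write $M=M_\rho(T)\le T$. On each graph below, choose a $\rho$-feasible mechanism with at most $M$ communication instants before time $T$ in every run.

*Lower bound in (c).* Let $v(\lambda)=\sum_j\lambda^jv^{(j)}$ attain (6), and write $\xi=v(0)$, $r=r(\xi)$, and $a=a(v)$. Put $\ell=8M+2\deg v+3$, and take a cycle with $N\ge(a+2)\ell$. Let $f$ be $\Delta_\ell^a$ applied to the indicator of an arc of $\ell$ agents, and set
$$x[0]=\sum_jL^jf\otimes v^{(j)}.$$
By (C2) and the definition of $a$, we have $J_{\rm all}(x[0])\le C\ell^{2a+1}$.

The initial state equals $\xi$ within $4M$ hops of the center of the arc, and it equals zero within $4M$ hops of the center of the preceding arc. Compare this run with the consensus runs from $\xi$ and from zero. Each comparison involves at most $2M$ instants, and thus at most $4M$ exchanges. The two centers therefore have states $A^k\xi$ and zero for $k<T$. By (C1) and (4),
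$$cT^{2r-1}/\ell\le C\rho\,\ell^{2a+1}.$$
Hence $\ell\ge cT^\gamma$, as required.

*Lower bound in (b).* Fix a rational $\beta>e^{2g}$ and put $w=(1+\sqrt\beta)^{-2}$. The graph has $T+2$ arms. Arm $i$ consists of layers $j=0,\dots,5T$ with $n_i\beta^j$ agents. There is also a common base with $\beta^{5T+1}\sum_in_i$ agents. Choose the $n_i$ so that all these numbers are integers and $n_i$ exceeds the total population of the preceding arms.

Join each layer completely to the next one, and the last layer of each arm to the base. Use uniform weights for each such connection, so that every agent outside the base has total weight $w\beta$ toward the base. Every agent outside layer $0$ then has total weight $w$ in the opposite direction. Finally, join all pairs in the base, with weight $1-w$ divided by its size.

We check admissibility. Vectors that sum to zero on one layer, or on the base, and vanish elsewhere have eigenvalue $w\beta$, $w(1+\beta)$, or $1$. Consider next the vectors that are constant on each layer and on the base. In the orthonormal basis of normalized indicators, $L$ is a diagonal matrix with entries at most $w(1+\beta)$, minus $w\sqrt\beta(S+S^\top)$, where the shift $S$ toward the base is a contraction. Hence $L\preceq I$. After the row and column of the base are deleted, Gershgorin's theorem bounds the spectrum below by $w(\sqrt\beta-1)^2>\underline\lambda$. By interlacing, this bound holds for all nonzero eigenvalues.

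Choose a unit vector $\xi$ with $\sum_{k<T}|A^k\xi|^2\ge n^{-1}\sum_{k<T}\|A^k\|^2$. Let $\mathcal K_i$ be the set of times before $T$ at which some agent in layers $0,\dots,2T+1$ of arm $i$ broadcasts in the consensus run from $\xi$. Since there are only $T$ times, some $i\le T+1$ satisfies
$$\mathcal K_i\subseteq\bigcup_{i'<i}\mathcal K_{i'}.$$
Assign the initial state $\xi$ to all arms preceding $i$ and to layers $0,\dots,2M$ of arm $i$. Assign zero elsewhere. Then $J_{\rm all}\le Cn_i\beta^{2M}$.

Compare this run with the consensus run from $\xi$. Layers $0,\dots,2T+1$ of the preceding arms are more than $2T$ hops from the base, so they remain unaffected before time $T$. Thus every time in $\mathcal K_i$ is also a communication instant of the new run. It follows that the affected set advances toward layer $0$ of arm $i$ only at the instants of the new run. It advances at most $2M$ hops, so that layer follows $A^k\xi$ for $k<T$.

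Layer $0$ of arm $T+2$ is more than $2T$ hops from every nonzero initial state, so it stays at zero. Both layers have at least $n_i$ agents. The spectral gap and (4) give
$$cn_i\sum_{k<T}\|A^k\|^2\le C\rho\,n_i\beta^{2M}.$$
The sum is at least $c\alpha^{2T}$, and it is at least $cT^{2\bar r-1}$ if $\alpha=1$. Take logarithms, let $T\to\infty$, and then let $\beta\downarrow e^{2g}$. ∎

## VI. Number of Transmissions per Agent

Asynchronous agents can share the communication instants among themselves. To measure this effect, let $S_\rho(\mathcal G)$ be the least number such that, under some $\rho$-feasible mechanism, no agent broadcasts at more than $S_\rho(\mathcal G)$ time steps in any infinite run. The upper bounds below use knowledge of the graph and messages that contain many initial states.

We use the sparse covers of Awerbuch and Peleg [13]. For every connected graph on $N\ge2$ vertices, there is $\mu=O(\log N)$ with the following property. For each integer $s\ge1$, there are connected subgraphs of radius at most $\mu s$ such that every ball of radius $s$ lies in one of them and every vertex lies in at most $\mu$ of them. On cycles, overlapping arcs give $\mu=O(1)$.

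**Theorem 3.** Suppose that Assumption 1 holds with $\underline\lambda=0$ and $\alpha=1$, and fix $\rho\ge1$. Then $S_\rho(\mathcal G)=O((\log N)^C)$ uniformly over admissible graphs. On the cycle with edge weights $1/4$,
$$S_\rho(\mathcal G)=\Theta(\log\log N).$$

*Proof.* *Upper bounds.* By (14), an agent can compute its input from Theorem 1 at time $k$ if it knows the initial states within $\min\{2k+2,C(k+1)^\gamma\}$ hops. Fix $1<\nu<1/\gamma$, and put $s_{j+1}=\lceil s_j^\nu\rceil$. Choosing an integer $s_0\ge2$ that is polynomially large in $\mu$ ensures
$$C(2\mu s_{j+1})^\gamma\le s_j\qquad(j\ge0).\tag{15}$$

Flood the initial states during the first $s_0$ exchanges. Concurrently, for each $j\ge1$, use a cover for radius $s_j$. In each of its subgraphs, collect the initial states along a shortest-path tree and send the collection back down. This finishes by time $2\mu s_j$ and takes at most $2\mu$ broadcasts per agent. By (15), the information from stage $j$ suffices until stage $j+1$ finishes. No stage is needed after the first with $s_j\ge N$. The total is $s_0+O(\mu\log\log N)$.

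*Lower bound.* Fix a $\rho$-feasible mechanism on the cycle and a unit vector $\xi\in\mathcal X_c$. Let $T_0=1$ and $T_{j+1}=C_2T_j^{2b+2}$ for a large integer $C_2$. We prove the following claim whenever $5T_j\le N$.

*There is $H_j\ge1$ with the following property. For every $t\in\mathbb R$ and every arc of $5T_j$ agents, the arc can be assigned initial states within $H_j$ of $t\xi$ so that some agent in its middle fifth broadcasts at $j$ or more times before $T_j$.*

Call this agent *marked*. Its broadcasts before $T_j$ do not depend on the initial states outside the arc. The claim is trivial for $j=0$.

Assume it for $j$, and fix $t$ and an arc of $5T_{j+1}$ agents. Near its center, take adjacent arcs $I_0,I_1$ of length $\ell=10T_j$. Put $t_0=t$ and $t_1=t+H$, with $H\ge H_j$ to be chosen. On each half of $I_i$, use the assignment of the claim for $t_i$. The midpoint of $I_i$ then lies between two marked agents.

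Consider three runs. For run $i\in\{0,1\}$, apply $\Delta_\ell^b$ to the deviation from $t_i\xi$ on $I_i$, and add the common state $t_i\xi$. For run $2$, apply $\Delta_{2\ell}^b$ to the deviation from $t\xi$ on $I_0\cup I_1$, and add $t\xi$. By (C2), these initial states extend the assignments. Their baseline costs are at most $CH_j^2\ell^{2b+1}$ in runs $0$ and $1$, and at most $CH^2\ell^{2b+1}$ in run $2$. In all three runs, every initial state is within $H_{j+1}:=CH$ of $t\xi$.

If a marked agent broadcasts during $[T_j,T_{j+1})$ in a run that contains its assignment, the claim follows for $j+1$. Suppose that none does. The marked agents then block all information from outside, so the midpoint of $I_i$ has the same state sequence $y_i$ before $T_{j+1}$ in runs $i$ and $2$.

Let $\zeta=(A^k\xi)_{k<T_{j+1}}$, so that $|\zeta|^2\ge cT_{j+1}$. In run $i$, an end of the large arc is unaffected relative to the consensus run from $t_i\xi$. Hence (C1) and (4) give
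$$|y_i-t_i\zeta|^2\le CT_{j+1}H_j^2\ell^{2b+1}.$$
Choose $H$, independently of $t$ and of the arc, so large that this implies $|y_1-y_0|\ge H|\zeta|/2$. Applying (C1) and (4) to run $2$ yields
$$cH^2T_{j+1}/\ell\le CH^2\ell^{2b+1}.$$
The constants do not depend on $j$, $H$, or $C_2$, so this is false for large $C_2$. The claim follows.

Since $\log T_j=O((2b+2)^j)$, the claim applies with $j\ge c\log\log N$ for large $N$. ∎

## VII. Examples

### A. Computation of the Exponent

Let $n=2$ and $m=1$. Suppose that $\alpha=1$, $\det A=1$, and $A-BK$ is Schur stable. The coefficients of the characteristic polynomial of $A_\lambda$ are affine in $\lambda$, and the stable monic quadratics form an open triangle. Thus Assumption 1 holds with $\underline\lambda=0$, and $\det A_\lambda=1-\delta\lambda$ for some $\delta>0$.

For an oscillator, such as the sampled oscillator in [1], the two eigenvalues remain separated near $\lambda=0$. Hence $\|A_\lambda^k\|^2\le C(1-\delta\lambda)^k$ for small $\lambda$, and $P=O(1)$. By (6), $\gamma=1/2$.

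For a double integrator, the eigenvalues are $1\pm\mathrm i\sqrt{\delta'\lambda}+O(\lambda)$, where $\delta'=\det(I-A_1)>0$. Hence $\|A_\lambda^k\|^2\le C\lambda^{-1}(1-\delta\lambda)^k$ for small $\lambda$, and $P=O(1/\lambda)$. A vector with $r=2$ then has $a=1$ by Lemma 1, so $\gamma=3/4$. Both exponents hold for every stabilizing gain and all $Q,R\succ0$.

The upper bound in (6) is attained in every dimension. Let $\mathcal N$ be the nilpotent upper shift of size $n$, and take $A=I+\mathcal N$, $B=I$, and $K=(\mathcal N^\top+3I)/9$. With $t=\lambda/9$, conjugation by $\operatorname{diag}(t^{j/2})$ turns $A_\lambda$ into the normal matrix
$$(1-3t)I+\sqrt t\,(\mathcal N-\mathcal N^\top).$$
Its squared norm is at most $(1-3t)^2+4t\le1-t$. Thus $P=O(\lambda^{1-n})$ and $\gamma=1-1/(2n)$.

### B. Discussion

For the oscillators of [1], the fraction of steps with communication can decrease like $T^{-1/2}$ on all admissible graphs with no increase in LQ cost. No deterministic triggering rule has a better worst-case order at any finite $\rho$. More generally, Theorem 2 shows that a positive asymptotic fraction is necessary in the worst case exactly when $\alpha>1$. That fraction is $\ln\alpha/(2g)$, independently of $\rho$, $Q$, $R$, and the choice of gain satisfying Assumption 1.

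These results have three limitations. First, they concern worst-case initial states without noise, and they leave room for event-triggering to help on particular or random runs. Second, the lower bounds apply to the scheme in [1], but the upper bounds replace its messages and predictor. Third, the construction assumes exact arithmetic and does not preserve exponential convergence. Its constants are not explicit and may be large.

## VIII. Conclusion

We determined the worst-case order of the number of communication instants required by a relative LQ constraint for disturbance-free linear agents with a stabilizing diffusive baseline. A time-triggered mechanism attains this order with no performance loss. In the polynomial regime, we also determined the order of the number of transmissions per agent on cycles when messages are unrestricted. The corresponding per-agent problem with short messages, and the effect of quantization at $\rho=1$, remain open.
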